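# A Short Proof that Doubly Constrained Batch Reinforcement Learning is Reliable

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from logged data is often deployed without a trial, so one needs to know that it cannot be much worse than the policy that produced the data. Fakoor et al. give such a guarantee for their algorithm CDC. We give a simpler proof. Stop the trajectory at a geometric time: its last reward measures the return, and its log-likelihood measures the CDC policy penalty. One application of Pinsker's inequality then connects the two. The proof needs no policy perturbation bound and no Lagrange multipliers. It gives explicit constants and lowers the horizon factor from $(1-\gamma)^{-2}$ to $(1-\gamma)^{-3/2}$. We also give short proofs of the two accompanying results, on contraction and overestimation, with their conditions made precise.

## 1 Introduction

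In many applications of reinforcement learning (RL), experiments are costly and records of past decisions are plentiful. Batch RL learns from these records alone. Its main danger is that the learner may prefer actions whose values it has merely extrapolated. The CDC algorithm of Fakoor, Mueller, Asadi, Chaudhari and Smola [1] guards against this with one penalty on the critic and another on the actor.

Of the three theorems in [1], only Theorem 2 concerns the return of the learned policy, and we take it as the main one. Let $\pi_\phi$ be learned from $n$ transitions of a behavior policy $\pi_b$. The theorem asserts that there are constants $r^*,C_\lambda,V$ for which, with probability at least $1-\delta$,

$$
J(\pi_\phi)\ \ge\ J(\pi_b)-\frac{r^*}{(1-\gamma)^2}\sqrt{C_\lambda+\sqrt{(V-\log\delta)/n}}. \tag{1}
$$

The constants matter, since bounded rewards make (1) trivial for $C_\lambda=4$. We prove (1) with the $C_\lambda$ used in [1]. We also prove it with an explicit $C_\lambda$ that decreases to the approximation error of the policy class as the penalty weight $\lambda$ grows.

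The original proof has five ingredients: a policy perturbation bound imported from [2], Pinsker's inequality at each state, Jensen's inequality across states, a Lagrangian reformulation of every actor update, and a Vapnik–Chervonenkis (VC) bound. We keep only the two textbook inequalities, Pinsker and VC. A one-line identity for the geometric distribution replaces both the perturbation bound and Jensen's inequality. The definition of a maximizer replaces the Lagrangian argument. No result about Markov decision processes is imported.

## 2 Background

Fix a Markov decision process with discount $\gamma\in[0,1)$ and return $J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t)$. Write $r_{\max}=\sup|r|$ and $R=\sup r-\inf r\le2r_{\max}$. Behavior and learned policies are densities with respect to a common measure on actions.

As in the analysis of [1], the $n$ state-action pairs in the dataset $\mathcal D$ are independent draws from the behavior occupancy

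$$
\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi_b}\big((s_t,a_t)\in\cdot\,\big),
$$

and $C_b=\mathbb E_\rho\log\pi_b(a|s)$ is a finite constant. Define

$$
\ell(\pi)=\mathbb E_\rho\log\pi(a|s),\qquad 
\hat\ell(\pi)=\mathbb E_{\mathcal D}\log\pi(a|s),\qquad 
K(\pi)=C_b-\ell(\pi).
$$

Thus $K(\pi)\ge0$ is the average of $\mathrm{KL}(\pi_b(\cdot|s)\,\|\,\pi(\cdot|s))$ over behavior states.

### 2.1 Two Standard Inequalities

**Pinsker's inequality [3].** If $f$ takes values in an interval of length $R$, then

$$
|\mathbb E_Pf-\mathbb E_{P'}f|\le R\sqrt{\mathrm{KL}(P\|P')/2}.
$$

**The VC inequality.** There is an absolute constant $c$ with the following property. Let $\mathcal C$ be a class of sets of VC dimension at most $h$, where $h\ge1$. Let $\hat\rho$ be the empirical measure of $n$ independent draws from $\rho$, and put $V=ch$. Then, with probability at least $1-\delta$,

$$
\sup_{E\in\mathcal C}|\hat\rho(E)-\rho(E)|\ \le\ \varepsilon_n:=\sqrt{(V-\log\delta)/n}. \tag{2}
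$$

Indeed, the supremum has mean at most $c_0\sqrt{h/n}$ for an absolute $c_0$ [4, Theorem 8.3.23]. By the bounded differences inequality [5], it exceeds its mean by more than $\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$. So $c=2c_0^2$ suffices. As usual, such suprema are assumed measurable.

## 3 Methods

CDC alternates a critic update with an actor update. We recall each one together with the property that our proofs use.

### 3.1 Q-Value Regularization

CDC combines an ensemble of critics into $\overline Q=\nu\min_jQ_j+(1-\nu)\max_jQ_j$, where $\nu\in(0,1)$. The current actor proposes actions $\hat a_1,\dots,\hat a_N$ at $s$, and $a'_1,\dots,a'_N$ at the next state $s'$. Each critic then minimizes

$$
F_y(u)=\mathbb E\Big[(u(s,a)-y(s,a))^2+\eta\,\big[\max_k u(s,\hat a_k)-u(s,a)\big]_+^2\Big], \tag{3}
$$

where $y(s,a)=r(s,a)+\gamma\,\mathbb E[\max_k\overline Q(s',a'_k)\mid s,a]$. The penalty ignores additive constants. When it is active, it pulls the largest proposed value and the observed value toward each other.

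### 3.2 Policy Regularization

For $\lambda>0$, the actor update is

$$
\pi_\phi\in\operatorname*{argmax}_{\pi\in\Pi}\ \Big\{\mathbb E_{s\sim\mathcal D,\ \hat a\sim\pi(\cdot|s)}\overline Q(s,\hat a)+\lambda\,\hat\ell(\pi)\Big\}. \tag{4}
$$

If the critic is bounded, $\pi_\phi$ nearly maximizes the likelihood. The next lemma converts likelihood into return.

**Lemma 1.** *If $\log\pi$ is bounded, then*

$$
|J(\pi)-J(\pi_b)|\le\frac{R}{(1-\gamma)^{3/2}}\sqrt{K(\pi)/2}.
$$

### 3.3 CDC Guarantees

We number the theorems as in [1]. Their assumptions and proofs are in Appendix A, and the three proofs are independent of one another.

**Theorem 1 (Contraction).** *For every $\eta\ge0$ and every fixed actor, the exact critic update $\mathcal T_{\rm CDC}$ is a $\gamma$-contraction in $L_\infty(\rho)$, under the assumptions of Appendix A.1.*

Within one CDC iteration, actions are proposed before the critic changes, so the actor is fixed during this update. Section 5 shows that contraction can fail if the actor is instead treated as a function of the input critic.

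**Theorem 2 (Reliability; main theorem).** *Under the assumptions of Appendix A.2, let $C_\lambda$ be either of the following:*

- *(a) $C_\lambda=\inf_{\pi\in\Pi}K(\pi)+2B/\lambda$, where $B$ bounds the critics;*
- *(b) $C_\lambda=C_b-C_\lambda^*$ as in [1], where $C_\lambda^*$ is any lower bound on $\hat\ell(\pi_\phi)$.*

*Let $L$ bound $|\log\pi|$ on $\Pi$. Then, with probability at least $1-\delta$,*

$$
|J(\pi_\phi)-J(\pi_b)|\ \le\ \frac{R}{\sqrt2\,(1-\gamma)^{3/2}}\sqrt{C_\lambda+4L\,\varepsilon_n}. \tag{5}
$$

*In particular, (1) holds, with a negative $C_\lambda$ in (b) read as $0$, for the reward bound*

$$
r^*=\max\Big\{r_{\max},\ R\sqrt{(1-\gamma)\max(1,4L)/2}\Big\}. \tag{6}
$$

In case (a), none of the constants depends on $n$, $\delta$, the data or the number of iterations. If $\pi_b\in\Pi$, then $C_\lambda=2B/\lambda$.

**Remark 1 (The constant $r^*$).** Formula (6) gives $r^*=r_{\max}$ whenever $2(1-\gamma)\max(1,4L)\le1$. For the discount $\gamma=0.99$ used in [1], this means $L\le12.5$.

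The proof in [1] takes $r^*=r_{\max}$ throughout, and quotes its deviation bound as $\hat\ell-\ell\le\varepsilon_n$, with no factor for the scale of the loss. Given that form of the bound, Lemma 1 yields (1) with exactly the constants of [1] whenever $\gamma\ge1/2$ or $r\ge0$. For signed rewards and small $\gamma$ those particular constants can fail (Section 5), so some adjustment such as (6) is necessary.

For the last result, let $\mathrm{OE}=\mathbb E\max_aQ(s,a)-\max_aQ^*(s,a)$. The baseline is the update with $\eta=0$.

**Theorem 3 (Overestimation).** *In the noise model of Appendix A.3, with $m$ action cells, noise level $L_1$ and step size $\mu$, put $\zeta=\mu\eta$. If $0<\zeta\le1$, then*

$$
\mathrm{OE}_{\rm CDC}\le\mathrm{OE}_{\rm baseline}-\min(\zeta,1-\zeta)\,L_1\frac{m-1}{m+1}, \tag{7}
$$

*and $\mathrm{OE}_{\rm CDC}\le L_1-\eta L_2\le\mathrm{OE}_{\rm baseline}$ for some $L_2>0$. If also $\zeta\le1/2$ and $m\ge1+2/\zeta$, one may take $L_2=\mu L_1\frac{m-1}{m+1}$. If $\zeta>1$, then $\mathrm{OE}_{\rm CDC}>\mathrm{OE}_{\rm baseline}$.*

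So the conclusion stated in [1] holds exactly when $\mu\eta\le1$. A larger step raises the observed action above the old maximum.

## 4 Related Work

The algorithm and the three original statements are due to Fakoor et al. [1]. Their reliability proof starts from a total variation bound of Wang et al. [2]. Achiam et al. [6] and Xu, Li and Yu [7] likewise compare policies state by state before applying Pinsker's inequality.

Our tools are known. Foster, Block and Misra [8] analyze log-loss behavior cloning by comparing whole trajectories, which is the closest precedent for our approach. Representing discounting by random stopping is classical [9]. Liu [10] uses the stopped path, its last pair and its likelihood ratio to study KL-regularized offline RL. Lemma 1 also follows from the KL bound on occupancy measures in [11, Eq. (62)], so we do not claim the lemma as new. Comparing a penalized maximizer with a competitor is the basic inequality of M-estimation [12], and reducing a loss to its level sets follows Vapnik [13]. Our contribution is to combine these ideas into a shorter proof of (1) with explicit constants.

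For Theorem 1 we use the lattice exchange argument of Topkis [14]. We combine it with the fact that order-preserving maps commuting with constants are nonexpansive [15]. The noise model of Theorem 3 is that of [1], which builds on Thrun and Schwartz [16].

## 5 Examples

Three small examples mark the limits of the results.

**The exponent $3/2$ in Lemma 1 is optimal.** At the initial state, the action *stay* earns $1$ and remains there. The action *quit* earns $0$ and leads to an absorbing state with no reward. Let $\pi_b$ always stay, and let $\pi$ stay with probability $\gamma$. Then $J(\pi_b)-J(\pi)=1/(1-\gamma^2)$ and $K(\pi)=-\log\gamma$. As $\gamma\to1$, the ratio of the two sides of Lemma 1 tends to $1/\sqrt2$.

**One cannot always take $r^*=r_{\max}$ in case (b).** Take $\gamma=0$, one state, and two actions with rewards $1$ and $-1$. Let $\pi_b$ choose the first action, and let $\Pi$ contain only the uniform policy. Then $C_b=0$ and $C^*_\lambda=-\log2$ is admissible. The loss in return is $1$, which exceeds $\sqrt{\log2+\varepsilon_n}$ for large $n$.

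**The actor must be fixed in Theorem 1.** Take one state, two equally sampled actions with rewards $(1,0)$, and $\eta=1$. Let the actor be greedy for the input critic. For $x>0$, the inputs $(x,0)$ and $(0,x)$ have the same target $(1+\gamma x,\gamma x)$. Their minimizers in (3) are, respectively,

$$
(\tfrac23+\gamma x,\ \tfrac13+\gamma x)\qquad\text{and}\qquad(1+\gamma x,\ \gamma x).
$$

These remain at distance $1/3$ as $x\to0$.

## 6 Discussion

CDC is reliable because its actor nearly maximizes the likelihood, and the expected log-likelihood of one action determines the divergence between stopped trajectories. The critic enters only through its bound $B$. Theorem 2 therefore applies to any method that maximizes a bounded objective plus a log-likelihood penalty. As in [1], the guarantee concerns $\pi_\phi$ itself under exact optimization. It does not cover re-ranking sampled actions by the critic at deployment.

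## Appendix A: Proofs

### A.1 Proof of Theorem 1

We formalize the exact update of [1] as follows.

- **(A1)** Each critic minimizes (3) over all bounded measurable functions, with $(s,a)\sim\rho$ and $y$ computed from the input $\overline Q$.
- **(A2)** The law of each $(s',a'_k)$ is absolutely continuous with respect to $\rho$. For example, this holds in a finite problem where $\rho$ has full support.

*Proof.* By (A2), the map $\overline Q\mapsto y$ is $\gamma$-Lipschitz in $L_\infty(\rho)$. It remains to show that minimizers $u$ of $F_y$ and $v$ of $F_{y'}$ satisfy $\|u-v\|_\infty\le\|y-y'\|_\infty$. The case $y=y'$ then shows that all updated critics agree with their combination $\overline Q$ almost everywhere.

Adding a constant to the target adds the same constant to a minimizer. It therefore suffices to prove that $y<y'$ implies $u\le v$, both almost everywhere.

Replace $(u,v)$ by the pointwise minimum and maximum $(u\wedge v,u\vee v)$. The sum of the squared errors changes by $2[u-v]_+(y-y')$, which is negative wherever $u>v$.

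The sum of the penalties does not increase. This claim is symmetric in $u$ and $v$, so at a given sample assume $b:=u(s,a)\le b':=v(s,a)$. Put $p=\max_ku(s,\hat a_k)$, $p'=\max_kv(s,\hat a_k)$ and $\psi(x)=[x]_+^2$. Apart from the factor $\eta$, the new sum is at most

$$
\psi\big((p\wedge p')-b\big)+\psi\big((p\vee p')-b'\big)\ \le\ \psi(p-b)+\psi(p'-b').
$$

The inequality holds because $\psi(x-b)-\psi(x-b')$ is nondecreasing in $x$, by convexity. Minimality of $u$ and $v$ now forces $\rho(u>v)=0$. ∎

### A.2 Proof of Theorem 2

We use the five assumptions of [1], in the setting of Section 2.

- **(A1)** The log-likelihood class has finite VC dimension in the sense of [13]. That is, the sets $\{(s,a):\log\pi(a|s)\ge\beta\}$, for $\pi\in\Pi$ and $\beta\in\mathbb R$, form a class of VC dimension at most $h$.
- **(A2)** Rewards are bounded.
- **(A3)** The learned critics satisfy $|Q_j|\le B$.
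- **(A4)** The learned policies satisfy $|\log\pi|\le L$.
- **(A5)** The update (4) is solved on the full dataset.

We discard from $\Pi$ any policy that violates the bound in (A4). This preserves (A1) and (A5).

*Proof.* For every $\pi\in\Pi$,

$$
\log\pi=-L+\int_{-L}^{L}\mathbf 1\{\log\pi\ge\beta\}\,d\beta .
$$

Hence, on the event (2), we have $|\hat\ell(\pi)-\ell(\pi)|\le2L\varepsilon_n$ for all $\pi\in\Pi$.

In case (a), the first term of (4) lies in $[-B,B]$, so $\hat\ell(\pi_\phi)\ge\hat\ell(\pi)-2B/\lambda$ for every $\pi\in\Pi$. Therefore

$$
K(\pi_\phi)\le K(\pi)+2B/\lambda+4L\varepsilon_n\qquad\text{for every }\pi\in\Pi.
$$

In case (b), we have directly $K(\pi_\phi)\le C_b-C_\lambda^*+2L\varepsilon_n$.

In both cases $K(\pi_\phi)\le C_\lambda+4L\varepsilon_n$, and Lemma 1 gives (5). Finally, (1) follows from $C_\lambda+4L\varepsilon_n\le\max(1,4L)\,([C_\lambda]_++\varepsilon_n)$. ∎

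*Proof of Lemma 1.* Let $\tau\in\{0,1,\dots\}$ be independent of the trajectory, with $\mathbb P(\tau\ge t)=\gamma^t$. Since $\mathbb P(\tau=t)=(1-\gamma)\,\mathbb P(\tau\ge t)$, we have

$$
\mathbb E f(s_\tau,a_\tau)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb Ef(s_t,a_t)=(1-\gamma)\,\mathbb E\sum_{t\le\tau}f(s_t,a_t) \tag{8}
$$

under any policy for which $f(s_\tau,a_\tau)$ is integrable.

Let $P_\pi$ be the law of the stopped path $(\tau,s_0,a_0,\dots,s_\tau,a_\tau)$. Taking $f=r$ in (8) shows that the last reward has mean $(1-\gamma)J(\pi)$.

In the likelihood ratio $dP_{\pi_b}/dP_\pi$, the initial, transition and stopping factors cancel. Only $\prod_{t\le\tau}\pi_b(a_t|s_t)/\pi(a_t|s_t)$ remains. Taking the $\rho$-integrable function $f=\log(\pi_b/\pi)$ in (8), under $\pi_b$, therefore gives $\mathrm{KL}(P_{\pi_b}\|P_\pi)=K(\pi)/(1-\gamma)$.

Pinsker's inequality for the last reward now reads

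$$
(1-\gamma)\,|J(\pi)-J(\pi_b)|\le R\sqrt{\frac{K(\pi)}{2(1-\gamma)}}.\qquad ∎
$$

### A.3 Proof of Theorem 3

We state the model as it is used in the proof in [1]. The true value $Q^*(s,\cdot)$ is constant, and we subtract it from all estimates.

- **(A1)** The unobserved actions form $m$ cells. Cell $i$ has value $q_i$ plus a shared offset, initially zero. The $q_i$ are independent and uniform on $[-L_1,L_1]$.
- **(A2)** The observed action has value $u$, uniform on $[-\alpha L_1,\alpha L_1]$ with $\alpha<1$.
- **(A3)** The proposed actions meet every cell. Put $M=\max_iq_i$ and $g=[M-u]_+$. Before maximizing, CDC takes one gradient step on the penalty. With the normalization of [1], this adds $\zeta g$ to $u$ and subtracts $\zeta g$ from both the offset and the largest $q_i$.

*Proof.* Let $Z=\max(u,M)$ and $Z'$ be the largest values before and after the step. Then $\mathrm{OE}_{\rm baseline}=\mathbb EZ$ and $\mathrm{OE}_{\rm CDC}=\mathbb EZ'$. Every cell falls by at least $\zeta g$, so for each outcome of the noise,

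$$
Z'\le\max(u+\zeta g,\ M-\zeta g)=Z-\min(\zeta,1-\zeta)\,g .
$$

Moreover, $\mathbb Eg\ge\mathbb EM-\mathbb Eu=L_1\frac{m-1}{m+1}$. For $\zeta\le1$, taking expectations gives (7). Since $\mathbb EZ<L_1$, the choice $L_2=(L_1-\mathbb EZ)/\eta$ is positive and gives the two-sided statement.

If $\zeta\le1/2$ and $\zeta(m-1)\ge2$, then

$$
\mathbb EZ'\le L_1-\zeta\,\mathbb EM\le\mathbb EM\le\mathbb EZ,
$$

which gives the explicit choice $L_2=\mu\,\mathbb EM$.

If $\zeta>1$, then $Z'=Z+(\zeta-1)g$. Since $g>0$ with positive probability, $\mathbb EZ'>\mathbb EZ$. ∎
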